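\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{Covector Mapping without Relaxation for Bernstein Polynomial Direct Methods at Regular Extremals under a Midpoint Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernstein polynomial direct methods are valued for their geometric properties, but they converge slowly. Their covector mapping theorem, moreover, concerns a relaxed optimality system and assumes that the discrete solutions converge. This paper analyzes the unrelaxed nonlinear program, with no assumption on its solutions. We consider smooth optimal control problems with mixed constraints and general boundary conditions, near an extremal satisfying linear independence, normality and strong second order conditions. Under strict complementarity and a rank condition at the midpoint of the time interval, we prove that for every large degree $N$ the program has a unique minimizer near the extremal. Its multipliers are unique, and all primal and scaled dual control points have error $O(N^{-1})$. Examples show that the rank condition cannot be omitted. If strict complementarity holds at all times, an explicit combination of the solutions of degrees $N,2N,\ldots,rN$ has uniform error $O(N^{-r})$ for each $r$, and error at most $(C/N)^r$ when the data are analytic. With finitely many transversal junctions, second order accuracy is obtained at the nodes.
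\end{abstract}

\section{Introduction}\label{sec:intro}

Trajectories for autonomous vehicles are often computed by direct methods, which replace an optimal control problem by a nonlinear program (NLP). The costate does not enter this transcription, although it is needed to check optimality and to measure sensitivity. A \emph{covector mapping theorem} recovers it from the Karush--Kuhn--Tucker (KKT) multipliers of the NLP \cite{gong}. For several classical schemes, the existence and convergence of these multipliers have been derived from conditions on the continuous problem. Examples are the Euler scheme \cite{dh,mbm,dhm}, Runge--Kutta schemes \cite{hager} and Gauss collocation \cite{gauss}. Schemes with a square, singular differentiation matrix are more delicate, as the oscillating costates of Lobatto collocation show \cite{garg}.

Bernstein polynomials are attractive in this setting because a convex constraint imposed on the control points holds along the whole trajectory. Cichella, Kaminer, Walton, Hovakimyan and Pascoal developed the corresponding direct methods \cite{c18,c21}, and a composite version appears in \cite{composite}. The work closest to ours is their Covector Mapping Theorem for constraints imposed at the control points \cite[Theorem~3]{source}. It has two parts. Samples of an extremal solve a \emph{relaxed} KKT system, with tolerances of order $N^{-1}$ in the smooth case. Conversely, \emph{if} the primal and dual control polygons converge, together with the slopes of the state and costate polygons, then the limit is an extremal. The computations in \cite{source} use the unrelaxed NLP and exhibit the rate $N^{-1}$. The theorem does not say that this NLP is feasible, that it has multipliers, or that they converge.

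The present paper answers these questions for smooth data and regular extremals (Assumptions~\ref{asm:smooth} and \ref{asm:regular}). These hypotheses ask more of the continuous problem than those of \cite{source}, but nothing is assumed about discrete solutions. We show that the only instability of the KKT system is an oscillating costate mode concentrated at $t=1/2$, and we obtain three results.
\begin{enumerate}
\item If strict complementarity holds at $t=1/2$, the tolerances of \cite{source} can be reduced to $O(N^{-K})$ for any $K$ (Theorem~\ref{thm:feas}).
\item If a rank condition also holds at $t=1/2$, the tolerances can be set to zero for large $N$. The NLP has a unique minimizer near the extremal, with unique multipliers, and the convergence assumed in \cite{source} holds with rate $N^{-1}$ (Theorem~\ref{thm:cons}). The number of junctions is unrestricted.
\item Under the same conditions, an extrapolated covector mapping attains any order when strict complementarity holds throughout, and exponential accuracy if the data are also analytic. It attains order two at the nodes when there are finitely many transversal junctions (Theorem~\ref{thm:cmt}).
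\end{enumerate}
The rank condition is the Silverman--Meadows controllability test \cite{sm} with the sign of the drift reversed. Ordinary controllability is not a substitute for it.

Several ideas are borrowed. The hypotheses and the energy argument follow the stability theory in \cite{robinson,dh,mbm,dhm}. The use of a highly accurate approximate solution to overcome a polynomial loss of stability is due to Strang \cite{strang}. Extrapolation of the Bernstein approximants of a given function goes back to Butzer \cite{butzer}; see also \cite{cgs}. The iteration on shrinking complex domains is in the manner of Neishtadt \cite{neishtadt}.

Section~\ref{sec:notation} collects the background results, and Section~\ref{sec:problem} states the continuous and discrete problems. Section~\ref{sec:costate} gives their optimality conditions and the stability estimates. The three theorems are proved in Section~\ref{sec:main}. Examples and conclusions follow in Sections~\ref{sec:examples} and \ref{sec:conclusions}.

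\section{Notation and mathematical background}\label{sec:notation}

Throughout the paper,
\[
\eps=\frac1N,\qquad w=\frac1{N+1},\qquad t_j=\frac jN,\qquad m=\Big\lfloor\frac N2\Big\rfloor,\qquad b_{j,N}(t)=\binom Nj t^j(1-t)^{N-j}.
\]
The Euclidean norm is $|\cdot|$ and the maximum norm is $\|\cdot\|_\infty$. A sequence $(g_j)_{j=0}^N$ is identified with the step function equal to $g_j$ on $[jw,(j+1)w)$, so that $\|g\|_1=w\sum|g_j|$ and $\|g\|_2^2=w\sum|g_j|^2$. We write $d_jg=g_{j+1}-g_j$. Positive constants $c,C$ are independent of $N$ and may change from line to line.

For sequences $(y_j)_{j=0}^N$ and $(p_j)_{j=-1}^{N+1}$, and for $0\le j\le N$, let
\begin{equation}\label{eq:D}
(Dy)_j=j\,d_{j-1}y+(N-j)\,d_jy,\qquad (D^\dagger p)_j=(N+1-j)\,d_{j-1}p+(j+1)\,d_jp,
\end{equation}
where terms with a zero coefficient are omitted. The derivative of $\sum y_jb_{j,N}$ is $\sum(Dy)_jb_{j,N}$. Thus $D$ is the Bernstein differentiation matrix of \cite{source}, and it is nilpotent.

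\begin{lem}[Summation identities and the oscillating mode]\label{lem:ident}
We have
\begin{gather}
w\sum_{j=0}^N\big(p_j^\top(Dy)_j+y_j^\top(D^\dagger p)_j\big)=p_{N+1}^\top y_N-p_{-1}^\top y_0,\label{eq:sbp}\\
w\sum_{j<k}(Dy)_j=y_k-y_0-wk\,d_{k-1}y,\qquad
w\sum_{j<k}(D^\dagger p)_j=p_{k-1}-p_{-1}+wk\,d_{k-1}p,\label{eq:sum}
\end{gather}
for $k\le N$ and $k\le N+1$, respectively. Moreover, if $\beta_j=(-1)^{j-m}\binom Nj/\binom Nm$, with $\beta_{-1}=\beta_{N+1}=0$, then every sequence $\psi$ satisfies
\begin{equation}\label{eq:mirror}
D^\dagger(\beta\psi)=-\beta\,D\psi .
\end{equation}
\end{lem}
\begin{proof}
Expanding \eqref{eq:D} gives
\begin{align*}
(Dy)_j&=-jy_{j-1}-(N-2j)y_j+(N-j)y_{j+1},\\
(D^\dagger p)_j&=-(N+1-j)p_{j-1}+(N-2j)p_j+(j+1)p_{j+1}.
\end{align*}
The sums in \eqref{eq:sbp} and \eqref{eq:sum} then telescope. Equation \eqref{eq:mirror} follows from $(j+1)\beta_{j+1}=-(N-j)\beta_j$ and $(N+1-j)\beta_{j-1}=-j\beta_j$.
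\end{proof}

\begin{lem}[Compactness]\label{lem:compact}
Let $\gamma=\eps^{1/4}\|g\|_2+\|\tilde g\|_1$.
\begin{enumerate}
\item[(i)] If $Dy=g+\tilde g$, then $|d_ky|\le C\gamma$ for all $k$. For $k\le m$ only the rows $j\le k$ are needed, and for $k\ge m$ only the rows $j>k$.
\item[(ii)] If $D^\dagger p=g+\tilde g$, then $|d_kp|\le|d_mp|+C\gamma$ for all $k$.
\item[(iii)] Let $N\to\infty$, with $g\rightharpoonup g^\infty$ in $L^2$ and $\|\tilde g\|_1\to0$. If $Dy=g+\tilde g$ and $y_0$ converges, then $y$ converges uniformly to some $y^\infty\in H^1$ with $\dot y^\infty=g^\infty$. The same holds for $p$ if $D^\dagger p=g+\tilde g$, $p_0$ converges and $d_mp\to0$. In that case $p_{-1}\to p^\infty(0)$ and $p_{N+1}\to p^\infty(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Solve each row of \eqref{eq:D} for the difference with the larger coefficient, which is at least $N/2$. For $D$ this gives recursions running from the end points to the midpoint. For $D^\dagger$ they run outward from $d_mp$. In row $j$ the ratio of the smaller coefficient to the larger is at most $e^{-w|N-2j|}$. Hence the product of $l$ consecutive ratios on one side of the midpoint is at most $e^{-wl(l-1)}\le1$. Since $\sum_le^{-2wl(l-1)}\le C\sqrt N$, the Cauchy--Schwarz inequality gives (i) and (ii). Part (iii) follows from these bounds and \eqref{eq:sum}, because weak convergence in $L^2$ implies uniform convergence of primitives.
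\end{proof}

On the samples of a smooth function $z=(x,\lambda)$, the pair $(D,D^\dagger)$ agrees with the operator
\begin{equation}\label{eq:Deps}
\cD_\eps z(t)=\int_0^1\begin{pmatrix}t\,\dot x(t-s\eps)+(1-t)\,\dot x(t+s\eps)\\ (1-t+\eps)\,\dot\lambda(t-s\eps)+(t+\eps)\,\dot\lambda(t+s\eps)\end{pmatrix}ds ,
\end{equation}
which makes sense for all small $\eps$ and satisfies $\cD_0z=\dot z$. Let $G$ be smooth. Substituting a formal series $\sum_k\eps^k\zeta_k$ into $\cD_\eps z=G(t,z)$ gives
\begin{equation}\label{eq:hierarchy}
\dot\zeta_0=G(t,\zeta_0),\qquad \dot\zeta_k-G_z(t,\zeta_0)\zeta_k=g_k\quad(k\ge1),
\end{equation}
where $g_k$ is a smooth expression in $t$, $\zeta_0,\ldots,\zeta_{k-1}$ and their derivatives. If these equations hold for $k<K$, then by Taylor's formula the residual of $\sum_{k<K}\eps^k\zeta_k$ equals $\eps^K$ times a smooth function of $t$, $\eps$ and any parameters on which the $\zeta_k$ depend smoothly.

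The Bernstein operator $\mathcal B_Ng=\sum_jg(t_j)b_{j,N}$ has a classical expansion in powers of $\eps$ \cite{butzer,cgs}. We need to know how its remainder depends on the order.

\begin{lem}[Expansion of the Bernstein operator]\label{lem:bern}
Let $r\ge1$, $g\in\mathcal C^{2r}[0,1]$ and $\gamma=\max_{l\le2r}\|g^{(l)}\|_\infty/l!$. For each $t\in[0,1]$ there is a polynomial $\pi$ of degree less than $r$, with $\pi(0)=g(t)$, such that $|\mathcal B_Ng(t)-\pi(\eps)|\le(Cr\eps)^r\gamma$ for all $N$. The constant $C$ is absolute.
\end{lem}
\begin{proof}
The moments $\mathsf M_l=\sum_j(t_j-t)^lb_{j,N}(t)$ satisfy $\sum_l\mathsf M_ls^l/l!=\exp(\phi(\eps s)/\eps)$. Here $\phi(\sigma)=\log(1-t+te^\sigma)-t\sigma$ is holomorphic, with $|\phi(\sigma)|\le C|\sigma|^2$, for $|\sigma|\le1/2$. Thus $\mathsf M_l$ is a polynomial in $\eps$ divisible by $\eps^{\lceil l/2\rceil}$. Cauchy's estimate on $|s|=r$ gives $|\mathsf M_l|\le C^r$ for $l\le2r$ and complex $|\eps|\le1/(2r)$. By the Schwarz lemma, $|\mathsf M_{2r}|\le(Cr|\eps|)^r$ on this disc.

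By Taylor's formula, $\mathcal B_Ng(t)$ differs from $\sum_{l<2r}g^{(l)}(t)\mathsf M_l/l!$ by at most $\gamma\mathsf M_{2r}$. The sum is bounded by $C^r\gamma$ on the disc. Let $\pi$ consist of its terms of degree less than $r$ in $\eps$. Cauchy's estimates give the claim for $\eps\le1/(4r)$. For larger $\eps$, both $|\mathcal B_Ng(t)|$ and $|\pi(\eps)|$ are at most $(Cr\eps)^r\gamma$.
\end{proof}

\begin{lem}\label{lem:zero}
Let $\Phi$ map the closed ball of radius $\rho$ about $W_0$ in a finite dimensional normed space continuously into a normed space of the same dimension. Suppose that $\|\tilde W-W\|\le L\|\Phi(\tilde W)-\Phi(W)\|$ on the ball and that $L\|\Phi(W_0)\|<\rho$. Then $\Phi$ has exactly one zero in the ball, at distance at most $L\|\Phi(W_0)\|$ from $W_0$.
\end{lem}
\begin{proof}
By invariance of domain, the image of the open ball is open. Its boundary lies in the image of the sphere, hence at distance at least $\rho/L$ from $\Phi(W_0)$. The image therefore contains $0$. The rest follows from the assumed inequality.
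\end{proof}

\section{Problem formulation}\label{sec:problem}

We study the problem of \cite{source}, with explicit dependence on time allowed.

\begin{prob}[Problem $P$]
Minimize $E(x(0),x(1))+\int_0^1F(t,x,u)\,dt$ over $x:[0,1]\to\IR^{n_x}$ and $u:[0,1]\to\IR^{n_u}$, subject to
\[
\dot x=f(t,x,u),\qquad e(x(0),x(1))=0\in\IR^{n_e},\qquad h(t,x,u)\le0\in\IR^{n_h}.
\]
\end{prob}

The state and the input are replaced by $\sum x_jb_{j,N}$ and $\sum u_jb_{j,N}$, and the constraints are placed on the control points.

\begin{prob}[Problem $P_N^0$]
Minimize $J_N=E(x_0,x_N)+w\sum_{j=0}^NF(t_j,x_j,u_j)$ subject to
\[
(Dx)_j=f(t_j,x_j,u_j),\qquad h(t_j,x_j,u_j)\le0\qquad(0\le j\le N),\qquad e(x_0,x_N)=0 .
\]
\end{prob}

\begin{rem}
The dynamics impose $N+1$ conditions on the $N$ differences $d_jx$. By \eqref{eq:sbp} and \eqref{eq:mirror}, they contain the hidden constraint $\sum_j\beta_jf(t_j,x_j,u_j)=0$. A given input and initial state therefore need not produce a discrete state. The analysis in \cite{source} avoids this difficulty by allowing an error $\delta_P^N$ in each dynamic equation.
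\end{rem}

\section{Costate estimation for Problem $P$}\label{sec:costate}

\subsection{Optimality conditions of Problem $P$}

Let $\cL=F+\lambda^\top f+\mu^\top h$ and $\ell=E+\nu^\top e$, and define
\[
\Xi(x(0),x(1),\lambda_-,\lambda_+,\nu)=\big(e,\ \lambda_-+\ell_{x(0)}^\top,\ \lambda_+-\ell_{x(1)}^\top\big).
\]

\begin{prob}[Problem $P_\lambda$]
Find $x,\lambda\in\mathcal C^1$, $u,\mu\in\mathcal C^0$ and $\nu\in\IR^{n_e}$ such that
\begin{gather}
\dot x=f,\qquad\dot\lambda=-\cL_x^\top,\qquad\Xi(x(0),x(1),\lambda(0),\lambda(1),\nu)=0,\nonumber\\
\cL_u=0,\qquad h\le0,\qquad\mu\ge0,\qquad\mu^\top h=0.\label{eq:alg}
\end{gather}
\end{prob}

Fix a solution $\chi^*=(x^*,u^*,\lambda^*,\mu^*,\nu^*)$, called the extremal, and put $z^*=(x^*,\lambda^*)$. Unless stated otherwise, derivatives of the data are evaluated along $\chi^*$. A prime denotes differentiation in $(x,u)$ or in $(x(0),x(1))$. Let $A=f_x$, $B=f_u$, $h^*(t)=h(t,x^*(t),u^*(t))$ and
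\[
\cI(t)=\{i:h_i^*(t)=0\},\qquad \cI^+(t)=\{i:\mu_i^*(t)>0\}.
\]

\begin{asm}\label{asm:smooth}
The functions $E,F,f,e,h$ are of class $\mathcal C^\infty$ on open neighborhoods of the points at which they are evaluated along the extremal.
\end{asm}

\begin{asm}[Regular extremal]\label{asm:regular}\leavevmode
\begin{enumerate}
\item[(a)] For each $t$, the gradients $h_{i,u}$, $i\in\cI(t)$, are linearly independent, and $\cL_{uu}$ is positive definite on $\{v:h_{i,u}v=0\text{ for }i\in\cI^+(t)\}$.
\item[(b)] Suppose $p\in H^1$, $\xi\in L^2$ and $\eta\in\IR^{n_e}$ satisfy $\xi_i(t)=0$ for $i\notin\cI(t)$, and
\[
\dot p+A^\top p+h_x^\top\xi=0,\qquad B^\top p+h_u^\top\xi=0,\qquad(-p(0),p(1))=e'^\top\eta .
\]
Then $p=0$ and $\eta=0$.
\item[(c)] The form $Q(y,v)=\ell''[(y(0),y(1))]^2+\int_0^1\cL''[(y,v)]^2dt$ is positive at every nonzero $(y,v)\in H^1\times L^2$ with $\dot y=Ay+Bv$, $e'(y(0),y(1))=0$, and $h_i'(y,v)=0$ for almost every $t$ and all $i\in\cI^+(t)$.
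\end{enumerate}
\end{asm}

These are linear independence, normality and second order conditions of the kind used for the Euler scheme \cite{mbm,dhm}. Condition (b) follows from (a) when the initial state is prescribed and the final state is free.

\begin{lem}[Elimination of the input]\label{lem:law}
Let Assumptions~\ref{asm:smooth} and \ref{asm:regular} hold. There are $\rho_0,r_0>0$ such that, for $t\in[0,1]$ and $z=(x,\lambda)$ with $|z-z^*(t)|\le\rho_0$, system \eqref{eq:alg} has exactly one solution $(u,\mu)=(U,M)(t,z)$ within $r_0$ of $(u^*,\mu^*)(t)$. The map $(U,M)$ is Lipschitz.

If $\cI^+(\bar t)\subset\mathcal K\subset\cI(\bar t)$, then the equations
\begin{equation}\label{eq:branch}
\cL_u=0,\qquad h_i=0\ \ (i\in\mathcal K),\qquad\mu_i=0\ \ (i\notin\mathcal K)
\end{equation}
define $(u,\mu)$ as a smooth function near $(\bar t,z^*(\bar t))$, analytic if the data are. This function equals $(U,M)$ wherever it satisfies $h\le0$ and $\mu\ge0$. In particular, $(U,M)$ is smooth near this point if $\cI^+(\bar t)=\cI(\bar t)$.
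\end{lem}
\begin{proof}
We use Robinson's theorem \cite[Theorems 2.1 and 4.1]{robinson}. It states that a KKT point of a smooth parametric program continues as a locally unique Lipschitz function of the parameter, provided that the active gradients are independent and the Hessian of the Lagrangian is positive definite on the kernel of the gradients with positive multipliers. By Assumption~\ref{asm:regular}(a), it applies to \eqref{eq:alg} at each parameter $(t,z^*(t))$. Compactness of $[0,1]$ and local uniqueness give the first part. The same assumption makes the Jacobian of \eqref{eq:branch} nonsingular, so the implicit function theorem gives the second.
\end{proof}

Let $G(t,z)$ be the vector $(f,-\cL_x^\top)$ evaluated at $(u,\mu)=(U,M)(t,z)$. Then $G$ is Lipschitz and $\dot z^*=G(t,z^*)$. Hence $u^*$, $\mu^*$ and $\dot z^*$ are Lipschitz.

\begin{asm}[Strict complementarity at the midpoint]\label{asm:strict}
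$\cI(1/2)=\cI^+(1/2)$.
\end{asm}

Under this assumption, $G$ and the extremal are smooth near $t=1/2$. Let $h^0$ consist of the components of $h$ in $\cI(1/2)$, and put $H=h^0_u$ and $H^+=H^\top(HH^\top)^{-1}$. Near $t=1/2$, the linearization along the active constraints has the matrices
\begin{equation}\label{eq:reduced}
\hat A=A-BH^+h_x^0,\qquad\hat B=B(\Id-H^+H).
\end{equation}
If $\cI(1/2)$ is empty, these are $A$ and $B$. Define $\Gamma_0=\hat B$ and $\Gamma_{k+1}=\dot\Gamma_k+\hat A\Gamma_k$.

\begin{asm}[Midpoint rank condition]\label{asm:rank}
For some $q\ge0$, the matrix $[\Gamma_0,\ldots,\Gamma_q]$ has rank $n_x$ at $t=1/2$.
\end{asm}

\begin{rem}
For constant $\hat A$ and $\hat B$ this is the Kalman condition. It holds with $q=1$ for $\ddot y=\varphi(t,y,\dot y,u)$ if, at $t=1/2$, $\varphi_u$ is onto and no constraint is active. The test in \cite{sm} uses $\dot\Gamma_k-\hat A\Gamma_k$. The opposite sign here comes from \eqref{eq:mirror}.
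\end{rem}

\subsection{KKT conditions of Problem $P_N^0$}

We denote the multipliers of Problem $P_N^0$ by $w\lambda_j$, $w\mu_j$ and $\nu$. Thus $\lambda_j$ and $\mu_j$ already include the factor $N+1$ of the covector mapping in \cite{source}. The Lagrangian is
\[
\cL_N=\ell(x_0,x_N,\nu)+w\sum_{j=0}^N\big(\cL(t_j,x_j,u_j,\lambda_j,\mu_j)-\lambda_j^\top(Dx)_j\big).
\]
Put $\lambda_{-1}=-\ell_{x(0)}^\top$ and $\lambda_{N+1}=\ell_{x(1)}^\top$. By \eqref{eq:sbp}, the gradient of $\cL_N$ in $x_j$ is $w((D^\dagger\lambda)_j+\cL_x^\top)$ for every $j$, including $j=0$ and $j=N$. With $z_j=(x_j,\lambda_j)$, this leads to the following square system.

\begin{prob}[Problem $P^0_{N\lambda}$]
Find $Z=\big((x_j)_{j=0}^N,(\lambda_j)_{j=-1}^{N+1},\nu\big)$ such that $R(Z)=0$, where $R$ has the components
\begin{gather*}
R_j=(R_j^x,R_j^\lambda)=\big((Dx)_j,(D^\dagger\lambda)_j\big)-G(t_j,z_j),\qquad0\le j\le N,\\
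R^b=\Xi(x_0,x_N,\lambda_{-1},\lambda_{N+1},\nu).
\end{gather*}
\end{prob}

Each solution, completed by $(u_j,\mu_j)=(U,M)(t_j,z_j)$, is a KKT point of Problem $P_N^0$. Every KKT point sufficiently near the extremal arises in this way. If only $R^b=0$ and $\max_j|R_j|\le\delta$ hold, we obtain a solution of the relaxed system of \cite{source} with $\delta_P^N=\delta_D^N=\delta$.

We use the maximum norm for $Z$ and the norm $\|R\|=w\sum|R_j|+|R^b|$. The point $Z^*$ consists of the samples $z^*(t_j)$, the values $\lambda_{-1}=\lambda^*(0)$ and $\lambda_{N+1}=\lambda^*(1)$, and $\nu^*$.

\subsection{Stability of the KKT conditions}

Assumptions~\ref{asm:smooth} and \ref{asm:regular} hold throughout this subsection. With coefficients sampled at the nodes, define
\begin{align*}
Q_N(y,v)&=\ell''[(y_0,y_N)]^2+w\sum_j\cL''[(y_j,v_j)]^2,\\
\Pi_\sigma(y,v)&=\|Dy-Ay-Bv\|_1^2+|e'(y_0,y_N)|^2+w\sum_j\ \sum_{i:\,\mu_i^*(t_j)>\sigma}|h_i'(y_j,v_j)|^2 .
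\end{align*}

\begin{lem}[Discrete coercivity and normality]\label{lem:coercive}
There is $\sigma>0$ such that, for $N\ge1/\sigma$, all $(y,v)$ satisfy
\begin{equation}\label{eq:coercive}
Q_N(y,v)+\sigma^{-1}\Pi_\sigma(y,v)\ge\sigma\big(\|y\|_\infty^2+\|v\|_2^2\big),
\end{equation}
and all $(p,\xi,\eta)$ with $\xi_{j,i}=0$ whenever $h_i^*(t_j)<-\sigma$ satisfy
\begin{equation}\label{eq:normal}
\begin{split}
\sigma(\|p\|_\infty+|\eta|)\le{}&\|D^\dagger p+A^\top p+h_x^\top\xi\|_1+\|B^\top p+h_u^\top\xi\|_1\\
&+|(-p_{-1},p_{N+1})-e'^\top\eta|+|d_mp| .
\end{split}
\end{equation}
\end{lem}
\begin{proof}
Both assertions become weaker as $\sigma$ decreases, so we may prove them separately. We argue by contradiction along sequences with $\sigma\to0$ and $N\to\infty$, passing to subsequences as needed.

Suppose \eqref{eq:coercive} fails with $\|y\|_\infty^2+\|v\|_2^2=1$. Then $\Pi_\sigma\to0$ and $\limsup Q_N\le0$. By Lemma~\ref{lem:compact}, $y\to y^\infty$ uniformly and $v\rightharpoonup v^\infty$. Also $\mu_i^*h_i'(y,v)\to0$ in $L^2$ for each $i$. Hence $(y^\infty,v^\infty)$ satisfies the linear constraints of Assumption~\ref{asm:regular}(c), and $\tilde v=v-v^\infty$ satisfies $\mu_i^*h_{i,u}\tilde v\to0$ in $L^2$. By Assumption~\ref{asm:regular}(a) and compactness,
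\[
\cL_{uu}[a]^2+C\sum_i|\mu_i^*h_{i,u}a|^2\ge c|a|^2\qquad(t\in[0,1],\ a\in\IR^{n_u}).
\]
Therefore
\[
Q_N(y,v)=Q(y^\infty,v^\infty)+\int_0^1\cL_{uu}[\tilde v]^2dt+o(1)\ge Q(y^\infty,v^\infty)+c\|\tilde v\|_2^2+o(1).
\]
This forces $(y^\infty,v^\infty)=0$ and $\tilde v\to0$, contrary to the normalization.

Suppose \eqref{eq:normal} fails with $\|p\|_\infty+|\eta|=1$. For small $\sigma$, compactness shows that the gradients $h_{i,u}$ with $h_i^*(t)\ge-\sigma$ are uniformly independent. Since $\|B^\top p+h_u^\top\xi\|_1\to0$, we can change $\xi$ by $o(1)$ in $L^1$ so that it is uniformly bounded and still satisfies the support condition. By Lemma~\ref{lem:compact}, $p$ converges uniformly, while $\xi$ converges weakly and $\eta$ converges. The limit solves the system of Assumption~\ref{asm:regular}(b) with $\|p\|_\infty+|\eta|=1$, a contradiction.
\end{proof}

For two points $Z$ and $\tilde Z$, write $(y,p,\eta)=\tilde Z-Z$ and let $(v,\xi)$ be the difference of the associated $(u,\mu)$. Put
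\[
\delta=\|\tilde Z-Z\|,\qquad\tau=\|R(\tilde Z)-R(Z)\|,\qquad s^2=\|y\|_\infty^2+\|v\|_2^2 .
\]

\begin{lem}[Stability up to one costate difference]\label{lem:stab}
There is $\rho>0$ such that, for large $N$ and all $Z,\tilde Z$ within $\rho$ of $Z^*$,
\begin{align}
s&\le C\big(\sqrt{\tau\delta}+\tau+\delta^{3/2}\big),\label{eq:energy}\\
\delta&\le C\big(\tau+|d_mp|\big).\label{eq:stab}
\end{align}
\end{lem}
\begin{proof}
Lemma~\ref{lem:law} gives $|v_j|+|\xi_j|\le C\delta$. Expand the equations about $Z$. With derivatives evaluated at $Z$, each of the expressions
\begin{equation}\label{eq:linearized}
\begin{gathered}
Dy-Ay-Bv,\qquad D^\dagger p+\cL_{xx}y+\cL_{xu}v+A^\top p+h_x^\top\xi,\\
\cL_{ux}y+\cL_{uu}v+B^\top p+h_u^\top\xi,\\
e'(y_0,y_N),\qquad(-p_{-1},p_{N+1})-\ell''(y_0,y_N)-e'^\top\eta
\end{gathered}
\end{equation}
is $O(\tau+\delta^2)$, the first three in $\|\cdot\|_1$. Multiply those three by $p$, $y$ and $v$, sum with weight $w$, and use \eqref{eq:sbp} and the last two. Still with derivatives at $Z$, we obtain
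\[
Q_N(y,v)+w\sum_j\xi_j^\top h'(y_j,v_j)=O(\tau\delta+\delta^3).
\]
Let $h_j$ and $\tilde h_j$ be the constraint vectors at node $j$. Complementarity gives
\[
\xi_j^\top(\tilde h_j-h_j)=-\tilde\mu_j^\top h_j-\mu_j^\top\tilde h_j\ge0,
\]
so $\xi_j^\top h'(y_j,v_j)\ge-C\delta^3$. Moreover, let $\rho$ be small relative to $\sigma$. A constraint with $\mu_i^*(t_j)>\sigma$ is then active at both points, so $h_i'(y_j,v_j)=O(\delta^2)$. Returning to derivatives along the extremal, we have
\[
Q_N\le C(\tau\delta+\delta^3+\rho s^2),\qquad\Pi_\sigma\le C(\tau^2+\delta^4+\rho^2s^2).
\]
For small $\rho$, \eqref{eq:coercive} now yields \eqref{eq:energy}.

A constraint with $h_i^*(t_j)<-\sigma$ is inactive at both points, so \eqref{eq:normal} applies. Together with \eqref{eq:linearized}, it gives $\delta\le C(s+\tau+\rho\delta+|d_mp|)$. Insert \eqref{eq:energy}, use $\delta\le2\rho$ and Young's inequality, and decrease $\rho$ to obtain \eqref{eq:stab}.
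\end{proof}

The rank condition removes the last term of \eqref{eq:stab}, at a polynomial cost.

\begin{lem}[Control of the oscillating mode]\label{lem:mid}
Let Assumptions~\ref{asm:strict} and \ref{asm:rank} hold as well. Let $\|\hat Z_N-Z^*\|\to0$. Suppose that, on a fixed neighborhood of $1/2$, the entries of $\hat Z_N$ are samples of smooth functions $Y_N$ that converge uniformly to $z^*$ with all derivatives. Then, for large $N$ and all $Z,\tilde Z$ within $\eps^{2q+3}$ of $\hat Z_N$,
\begin{equation}\label{eq:poly}
\|\tilde Z-Z\|\le CN^{2q+2}\|R(\tilde Z)-R(Z)\| .
\end{equation}
\end{lem}
\begin{proof}
We work on the nodes $m\le j\le m+2q+1$, where $\xi_j$ is supported in $\cI(1/2)$. Put
\[
\omega=N(s+\tau+\delta^2)+\eps^{q+1}\delta .
\]
At these nodes $y_j$, $v_j$ and the second and third expressions in \eqref{eq:linearized} are $O(\omega)$. Evaluating the coefficients along $Y_N$ instead of $Z$ causes a further error $O(\omega)$. Elimination of $\xi_j$ gives
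\begin{equation}\label{eq:window}
(D^\dagger p)_j+\hat A_N(t_j)^\top p_j=O(\omega),\qquad\hat B_N(t_j)^\top p_j=O(\omega).
\end{equation}
Here $\hat A_N$ and $\hat B_N$ are the matrices \eqref{eq:reduced} along $Y_N$. They converge to $\hat A$ and $\hat B$ with all derivatives.

Taking $q+1$ terms of the construction \eqref{eq:hierarchy}, we find smooth matrix functions with
\[
D^\dagger\Phi_N+\hat A_N^\top\Phi_N=O(\eps^{q+1}),\qquad D\Psi_N-\hat A_N^\top\Psi_N=O(\eps^{q+1}),\qquad\Phi_N(\tfrac12)=\Psi_N(\tfrac12)=\Id .
\]
They converge with all derivatives, and the limit of $\Psi_N$ solves $\dot\Psi=\hat A^\top\Psi$. Note that $\beta_{m+i}\to(-1)^i$ for fixed $i$. Hence there are vectors $\alpha,\gamma=O(\delta)$ such that
\begin{equation}\label{eq:split}
p_j=\Phi_N(t_j)\alpha+\beta_j\Psi_N(t_j)\gamma\qquad\text{for }j=m,m+1 .
\end{equation}
By \eqref{eq:mirror}, the right hand side also satisfies the first relation in \eqref{eq:window}. When solved for $p_{j+1}$, that relation is a recurrence with bounded coefficients. So \eqref{eq:split} holds up to $O(\omega)$ at all $2q+2$ nodes.

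Let $g_1=\hat B_N^\top\Phi_N\alpha$ and $g_2=\hat B_N^\top\Psi_N\gamma$. The second relation in \eqref{eq:window} and Taylor's formula give
\[
\sum_{k=0}^q\frac{\eps^k}{k!}\Big(i^kg_1^{(k)}(t_m)+\beta_{m+i}\,i^kg_2^{(k)}(t_m)\Big)=O(\omega),\qquad i=0,\ldots,2q+1 .
\]
The sequences $i^k$ and $(-1)^ii^k$, $0\le k\le q$, form a fundamental system for the recurrence with characteristic polynomial $(X^2-1)^{q+1}$. They are therefore independent on these $2q+2$ indices. It follows that $\eps^kg_2^{(k)}(t_m)=O(\omega)$ for $k\le q$.

On the other hand, $(\hat B^\top\Psi)^{(k)}=\Gamma_k^\top\Psi$, so $g_2^{(k)}(t_m)=(\Gamma_k(1/2)^\top+o(1))\gamma$. Assumption~\ref{asm:rank} gives $|\gamma|\le CN^q\omega$. By \eqref{eq:split},
\[
|d_mp|\le C(\eps|\alpha|+|\gamma|)\le C\eps\delta+CN^{q+1}(s+\tau+\delta^2).
\]
Lemma~\ref{lem:stab} now yields $\delta\le CN^{q+1}(\sqrt{\tau\delta}+\tau+\delta^{3/2})$. Since $N^{q+1}\delta^{1/2}\le\sqrt{2\eps}$, the last term can be absorbed, and Young's inequality gives \eqref{eq:poly}.
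\end{proof}

\section{Feasibility and consistency of Problem $P^0_{N\lambda}$}\label{sec:main}

We first solve the KKT conditions up to an arbitrary power of $\eps$. We then correct this point to an exact solution. Finally, we expand the exact solution in powers of $\eps$ to obtain covector mappings of higher order.

\begin{thm}[Feasibility]\label{thm:feas}
Let Assumptions~\ref{asm:smooth}--\ref{asm:strict} hold, and let $K\ge1$ be an integer. For all large $N$ there is a point $\hat Z_N$ with $R^b=0$ and $\max_j|R_j|\le C\eps^K$ whose entries satisfy
\begin{equation}\label{eq:rate}
\|\hat Z_N-Z^*\|+\max_{0\le j<N}|Nd_jz-\dot z^*(t_j)|\le C\eps .
\end{equation}
Here $C$ may depend on $K$. On a fixed neighborhood of $1/2$, the entries are samples of smooth functions that converge uniformly to $z^*$ with all derivatives.
\end{thm}
\begin{proof}
The idea is to exclude the oscillating mode by prescribing a smooth profile near the midpoint.

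\emph{Step 1: a reduced system.} Choose $a\in(0,1/6)$ so that $G$ is smooth near the graph of $z^*$ over $|t-1/2|\le3a$. For $\theta$ near $z^*(1/2)$, solve \eqref{eq:hierarchy} on this interval with $\zeta_0(1/2)=\theta$ and $\zeta_k(1/2)=0$ for $k\ge1$. Put $Y(t;\theta)=\sum_{k<K}\eps^k\zeta_k$. Then $Y(1/2;\theta)=\theta$, and both $\cD_\eps Y-G(t,Y)$ and its derivative in $\theta$ are $O(\eps^K)$ for $|t-1/2|\le2a$.

Let $j_0=\lceil N(1/2-a)\rceil$ and impose
\[
z_j=Y(t_j;\theta),\qquad j_0\le j\le N-j_0 .
\]
Let $W$ consist of $\theta$ and the remaining entries of $Z$. Let $\hat R(W)$ consist of $R^b$, the rows $R_j^x$ with $j<j_0$ or $j>N-j_0$, and the rows $R_j^\lambda$ with $j\le j_0$ or $j\ge N-j_0$. Both $W$ and $\hat R$ have dimension $(4j_0+4)n_x+n_e$, and we norm them as $Z$ and $R$.

Let $W^*$ be formed from $\theta=z^*(1/2)$ and the entries of $Z^*$. Since $\dot z^*$ is Lipschitz and $Y-z^*=O(\eps)$, the rows of $\hat R(W^*)$ are $O(\eps)$, apart from a bounded number that are $O(1)$. Also $R^b=0$. Thus $\|\hat R(W^*)\|\le C\eps$.

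\emph{Step 2: solution of the reduced system.} Take $W$ and $\tilde W$ in a small fixed ball about $W^*$. Use the notation of Lemma~\ref{lem:stab} for the corresponding points $Z$ and $\tilde Z$, and put $\hat\tau=\|\hat R(\tilde W)-\hat R(W)\|$. Since $Y_\theta(t_m;\theta)=\Id+O(\eps)$, we have $\|\tilde W-W\|\le C\delta$. Consequently $|d_jy|+|d_jp|\le C\eps\delta$ for $j_0\le j<N-j_0$, and the omitted rows with $j_0<j<N-j_0$ differ by $O(\eps^K\delta)$.

The other omitted rows are $R^x_{j_0}$ and $R^x_{N-j_0}$. Lemma~\ref{lem:compact}(i), applied to the retained rows, gives $|d_{j_0-1}y|\le C(\eps^{1/4}\delta+\hat\tau)$. Hence
\[
w|R^x_{j_0}(\tilde Z)-R^x_{j_0}(Z)|\le C(\eps^{1/4}\delta+\hat\tau),
\]
and likewise at $N-j_0$. Altogether $\tau+|d_mp|\le C(\hat\tau+\eps^{1/4}\delta)$. For large $N$, \eqref{eq:stab} therefore gives $\|\tilde W-W\|\le C\hat\tau$. By Lemma~\ref{lem:zero}, $\hat R$ has a zero within $C\eps$ of $W^*$. Let $\hat Z_N$ be the corresponding point. Then $\|\hat Z_N-Z^*\|\le C\eps$, and $Y(\cdot\,;\theta)-z^*=O(\eps)$ with all derivatives.

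\emph{Step 3: the two remaining rows.} It remains to bound $R^x_{j_0}$ and $R^x_{N-j_0}$. The two cases are symmetric, so we treat the first. Let $j_1=\lceil N(1/2-2a)\rceil$. For $j_1\le j\le j_0+1$ put $(y_j,p_j)=z_j-Y(t_j;\theta)$, which is $O(\eps)$ and vanishes at $j_0$ and $j_0+1$. Set
\[
X_j=N|d_jy|,\qquad P_j=N|d_jp|,\qquad\varphi_j=|y_j|+|p_j| .
\]
The rows $j\le j_0$ stay away from the midpoint. Thus, for a fixed $\kappa\in(0,1)$, the retained equations give
\begin{equation}\label{eq:rec}
\begin{aligned}
X_j&\le\kappa^2X_{j-1}+C(\varphi_j+\eps^K)&&(j_1<j<j_0),&\qquad X_{j_1}&\le C,\\
P_{j-1}&\le\kappa^2P_j+C(\varphi_j+\eps^K)&&(j_1<j\le j_0),&X_{j_0}=P_{j_0}&=0 .
\end{aligned}
\end{equation}
For a constant $L$ to be chosen, let
\[
\omega_j=\kappa^{j-j_1}+\eps^Ke^{L(1-t_j)},\qquad S=\max_{j_1\le j\le j_0}\frac{X_j+P_j}{\omega_j}.
\]
For large $N$ we have $\omega_j\le\omega_{j-1}\le\omega_j/\kappa$ and $\varphi_j\le\eps S\sum_{i=j}^{j_0}\omega_i\le2S\omega_j/L$. After division by the weights, both recursions in \eqref{eq:rec} contract by a factor at most $\kappa$. Hence $S\le C_1(1+S/L)$, with $C_1$ independent of $L$. The choice $L=2C_1$ gives $S\le2C_1$. Since $j_0-j_1\ge aN-1$, we conclude that
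\[
|R^x_{j_0}|\le X_{j_0-1}+C\eps^K\le C\eps^K .
\]

\emph{Step 4: slopes.} For $j_0\le j<N-j_0$ the slope bound follows from Step 2. Now define $X_j$ and $P_j$ from $(y_j,p_j)=z_j-z^*(t_j)$. Since $G$ and $\dot z^*$ are Lipschitz, the retained equations give $X_0\le C\eps$ and $X_j\le\kappa^2X_{j-1}+C\eps$ for $1\le j<j_0$. They also give $P_{j-1}\le\kappa^2P_j+C\eps$ for $1\le j\le j_0$, where $P_{j_0}\le C\eps$. So all these quantities are $O(\eps)$. The right part of the interval is symmetric.
\end{proof}

\begin{thm}[Consistency]\label{thm:cons}
Let Assumptions~\ref{asm:smooth}--\ref{asm:rank} hold. There are $\rho_1>0$ and $N_0$ such that the following statements hold for $N\ge N_0$.
\begin{enumerate}
\item[(i)] Problem $P_N^0$ has exactly one minimizer among its feasible points in the tube
\begin{equation}\label{eq:tube}
\max_j\big(|x_j-x^*(t_j)|+|u_j-u^*(t_j)|\big)\le\rho_1 .
\end{equation}
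\item[(ii)] This minimizer is a KKT point of Problem $P_N^0$, and its multipliers are unique.
\item[(iii)] Denote this KKT point by $\chi_{j,N}=(x_j,u_j,\lambda_j,\mu_j,\nu)$. Then
\[
\max_{0\le j\le N}|\chi_{j,N}-\chi^*(t_j)|+\max_{0\le j<N}|Nd_jz-\dot z^*(t_j)|\le\frac CN .
\]
The polynomial $\chi_N=\sum_j\chi_{j,N}b_{j,N}$ has uniform error $O(N^{-1})$ in $(x,\lambda)$ and $O(N^{-1/2})$ in $(u,\mu)$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: an exact KKT point.} Take $K=4q+6$ in Theorem~\ref{thm:feas}. Then $N^{2q+2}\|R(\hat Z_N)\|=O(\eps^{2q+4})$. By Lemmas~\ref{lem:mid} and \ref{lem:zero}, $R$ has exactly one zero $Z_N$ within $\eps^{2q+3}$ of $\hat Z_N$, and $\|Z_N-\hat Z_N\|=O(\eps^{2q+4})$. Thus \eqref{eq:rate} also holds for $Z_N$. Since $(U,M)$ is Lipschitz, this gives the first estimate in (iii). The estimates for $\chi_N$ follow from the classical bounds $\mathcal B_Ng-g=O(N^{-1})$ for Lipschitz $\dot g$ and $\mathcal B_Ng-g=O(N^{-1/2})$ for Lipschitz $g$.

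\emph{Step 2: uniqueness of the multipliers.} The multipliers of a given primal point form a convex set. If this set were not a singleton, it would contain other multipliers arbitrarily close to those of $Z_N$. By Lemma~\ref{lem:law}, they would give other zeros of $R$ arbitrarily close to $Z_N$. This contradicts Step 1.

\emph{Step 3: optimality.} Let $(x+y,u+v)$ be feasible and in the tube \eqref{eq:tube}, with constraint vectors $\tilde h_j$. Put $S=-w\sum_j\mu_j^\top\tilde h_j\ge0$ and $s^2=\|y\|_\infty^2+\|v\|_2^2$. Take $N$ so large that $\eps\le\rho_1$ and $(x,u)$ lies in the tube. The gradient of $\cL_N$ vanishes at the KKT point, so
\[
J_N(x+y,u+v)-J_N(x,u)\ge\tfrac12Q_N(y,v)-C\rho_1s^2+S .
\]
If $\mu_i^*(t_j)>\sigma$, then $\mu_{j,i}\ge\sigma/2$ and the constraint is active at $(x_j,u_j)$. Therefore $|\tilde h_{j,i}|\le C\rho_1$ and
\[
|h_i'(y_j,v_j)|^2\le C\rho_1|\tilde h_{j,i}|+C\rho_1^2|(y_j,v_j)|^2 .
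\]
Both points satisfy the dynamics and the boundary conditions. It follows that $\Pi_\sigma(y,v)\le C(\rho_1^2s^2+\rho_1S)$, with $C$ independent of $\rho_1$. For small $\rho_1$, \eqref{eq:coercive} gives
\[
J_N(x+y,u+v)-J_N(x,u)\ge\tfrac\sigma4s^2 .
\]
This proves (i) and identifies the minimizer with the point of Step 1.
\end{proof}

\begin{rem}
Part (iii) proves, for these exact KKT points, the convergence statements that appear as Assumptions 3 and 4 in \cite{source}.
\end{rem}

For $r\ge1$, define the \emph{covector mapping of order $r$} by
\begin{equation}\label{eq:map}
\chi_N^{[r]}(t)=\sum_{i=1}^rc_{i,r}\,\chi_{iN}(t),\qquad c_{i,r}=\frac{(-1)^{r-i}\,i^r}{i!\,(r-i)!}.
\end{equation}
For $r=1$ this is the mapping of \cite{source}. We write $z_{j,N}$ and $\nu_N$ for the corresponding components of $\chi_{j,N}$.

\begin{thm}[Covector Mapping Theorem]\label{thm:cmt}
Let Assumptions~\ref{asm:smooth}--\ref{asm:rank} hold. There is $N_0$ such that the following statements hold for $N\ge N_0$.
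\begin{enumerate}
\item[(i)] If $\cI(t)=\cI^+(t)$ for all $t\in[0,1]$, then $\|\chi_N^{[r]}-\chi^*\|_\infty\le C_rN^{-r}$ for every $r\ge1$.
\item[(ii)] If, in addition to the hypothesis of (i), the data are real analytic, then
\[
\|\chi_N^{[r]}-\chi^*\|_\infty\le(C/N)^r ,
\]
with $C$ independent of $r$ and $N$. For fixed $N>C$, the error thus decays exponentially in the degree $rN$.
\item[(iii)] Suppose instead that there is a nonempty finite set $\cT\subset(0,1)$ of junctions such that
\begin{equation}\label{eq:transversal}
\mu_i^*(t)-h_i^*(t)\ge c\dist(t,\cT)\qquad\text{for all }i\text{ and }t .
\end{equation}
Then $\bar z_j=2z_{2j,2N}-z_{j,N}$ satisfies, for $0\le j\le N$,
\[
|\bar z_j-z^*(t_j)|+|(U,M)(t_j,\bar z_j)-(u^*,\mu^*)(t_j)|+|2\nu_{2N}-\nu_N-\nu^*|\le CN^{-2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We compare $Z_N$ with approximate solutions of
\begin{equation}\label{eq:formal}
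\cD_\eps z=G(t,z),\qquad\Xi\big(x(0),x(1),\lambda(-\eps),\lambda(1+\eps),\nu\big)=0 .
\end{equation}
When such a function is sampled, we take $\lambda_{-1}=\lambda(-\eps)$ and $\lambda_{N+1}=\lambda(1+\eps)$.

\emph{Step 1: the linearized problem.} In all three cases the active set is constant between consecutive junctions. By \eqref{eq:branch}, $z^*$ and $G_z(t,z^*(t))$ are smooth on each closed arc, and $G$ and $z^*$ extend smoothly past $t=0$ and $t=1$. We claim that the linearization of \eqref{eq:formal} at $\eps=0$ and $(z^*,\nu^*)$ is uniquely solvable for arbitrary integrable and boundary data.

By variation of constants, the problem reduces to a square linear system, so it suffices to prove uniqueness. Let $(y,p,\eta)$ solve the homogeneous problem, and put $(v,\xi)=(U,M)_z(y,p)$. Off the junctions, $h_i'(y,v)=0$ for $i\in\cI(t)$ and $\xi_i=0$ otherwise. The continuous counterparts of \eqref{eq:linearized} vanish, so integration by parts gives $Q(y,v)=0$. Assumption~\ref{asm:regular}(c) gives $(y,v)=0$, and then (b) gives $(p,\eta)=0$.

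\emph{Step 2: proof of (i).} By Step 1, \eqref{eq:formal} has a unique formal solution $\sum_k\eps^k(\zeta_k,\eta_k)$ with smooth coefficients and leading term $(z^*,\nu^*)$. Let $Z^{[k]}$ be the samples of the sum of its first $k$ terms, so that $\|R(Z^{[k]})\|=O(\eps^k)$.

Let $K=4q+6$. Lemmas~\ref{lem:mid} and \ref{lem:zero} give a zero of $R$ in the ball of radius $\eps^{2q+3}$ about $Z^{[K]}$. Step 3 of the proof of Theorem~\ref{thm:cons} applies to this zero, so it equals $Z_N$ by parts (i) and (ii) of that theorem. For fixed $k\ge K$ and large $N$, the ball also contains $Z^{[k]}$. Then \eqref{eq:poly} gives $\|Z_N-Z^{[k]}\|=O(\eps^{k-2q-2})$.

Composing with the smooth map $(U,M)$, we obtain smooth functions $\Theta_l$, with $\Theta_0=\chi^*$, such that
\begin{equation}\label{eq:expansion}
\max_j\Big|\chi_{j,N}-\sum_{l<r}\eps^l\Theta_l(t_j)\Big|\le C_r\eps^r\qquad(r\ge1,\ N\ge N_0).
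\end{equation}
Apply Lemma~\ref{lem:bern} to each $\Theta_l$ with order $r-l$. This gives polynomials $\pi_t$ of degree less than $r$, independent of $N$, with
\begin{equation}\label{eq:pit}
\pi_t(0)=\chi^*(t),\qquad|\chi_N(t)-\pi_t(\eps)|\le C_r\eps^r .
\end{equation}
For $0\le k<r$, the sum $\sum_ic_{i,r}i^{-k}=\frac1{r!}\sum_{i=0}^r(-1)^{r-i}\binom rii^{r-k}$ equals $1$ if $k=0$ and $0$ otherwise. Hence $\sum_ic_{i,r}\pi_t(\eps/i)=\chi^*(t)$, and
\begin{equation}\label{eq:final}
|\chi_N^{[r]}(t)-\chi^*(t)|\le C_r\eps^r\sum_{i=1}^r\frac{|c_{i,r}|}{i^r}\le\frac{2^r}{r!}\,C_r\eps^r .
\end{equation}

\emph{Step 3: proof of (ii).} By \eqref{eq:final}, it suffices to prove \eqref{eq:pit} with $C_r=(Cr)^r$. In this step $c$ and $C$ do not depend on $k$, $l$ or $r$.

Let $\Omega_b=\{t\in\mathbb C:\dist(t,[0,1])<b\}$, with supremum norm $\|\cdot\|_b$. Choose $b_0\in(0,1)$ so that $z^*$ is holomorphic near the closure of $\Omega_{b_0}$, and $G$, $U$, $M$ are holomorphic and bounded in a complex tube about its graph. Variation of constants solves the linear problem of Step 1 on $\Omega_b$, with a bound independent of $b\le b_0$. The contraction principle therefore gives $\tau_0>0$ with the following property. For holomorphic $g$ with $\|g\|_b+|g^b|\le\tau_0$, the problem
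\[
\dot z=G(t,z)+g,\qquad\Xi(x(0),x(1),\lambda(0),\lambda(1),\nu)=g^b
\]
has a locally unique solution $\mathcal S(g,g^b)$ in the tube, and $\|\dot z\|_b\le C_0$. This solution is holomorphic and Lipschitz in the data, and real for real data.

With $V=(z,\nu)$, system \eqref{eq:formal} reads $V=\mathcal S(\mathcal E_\eps V)$, where
\[
\mathcal E_\eps V=\Big(\dot z-\cD_\eps z,\ \big(0,\ \lambda(0)-\lambda(-\eps),\ \lambda(1)-\lambda(1+\eps)\big)\Big).
\]
Fix $k\ge1$ and let $\Delta=b_0/(2k+2)$. By \eqref{eq:Deps} and Cauchy's estimate,
\[
\|\mathcal E_\eps V\|_{b-\Delta}\le Ck|\eps|\,\|\dot z\|_b\qquad\text{for complex }|\eps|\le\Delta/2 .
\]
Put $V^0=(z^*,\nu^*)$ and $V^{l+1}=\mathcal S(\mathcal E_\eps V^l)$, reducing $b$ by $\Delta$ at each step. If $c$ is small and $|\eps|\le c/k$, the data $\mathcal E_\eps V^l$, $l\le k$, have norm at most $\tau_0$. So $V^k$ and its associated $(u,\mu)$ are holomorphic on $\Omega_{b_0/2}\times\{|\eps|<c/k\}$ and bounded independently of $k$.

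By induction, $V^{l+1}-V^l$ vanishes to order $l+1$ at $\eps=0$. The residual of $V^k$ in \eqref{eq:formal} is $\mathcal E_\eps(V^{k-1}-V^k)$, which is bounded by $2\tau_0$ and vanishes to order $k+1$. Thus the Taylor coefficients of $V^k$ up to order $k$ are those of Step 2. Cauchy's estimate gives
\begin{equation}\label{eq:gevrey}
\|\Theta_k\|_{b_0/2}\le C(k/c)^k .
\end{equation}
Now let $\eps=1/N$ and $k\eps\le c/2$. The residual of $V^k$ is at most $C(k\eps/c)^k$ by the Schwarz lemma. The same bound holds for the difference between $V^k$, completed by its $(u,\mu)$, and $\sum_{l<k}\eps^l\Theta_l$. If $k\ge K$, the distance from the samples of $V^k$ to $Z^{[K]}$ is therefore at most
\[
C\sum_{l=K}^k(l\eps/c)^l\le C\eps^K\sum_{l\ge K}(l/c)^K2^{K-l}\le C\eps^K .
\]
So \eqref{eq:poly} applies for $N\ge N_0$, with $N_0$ independent of $k$. Taking $k=r+K$, we bound the left hand side of \eqref{eq:expansion} by
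\[
CN^{2q+2}(k\eps/c)^k+C\sum_{l=r}^k(l\eps/c)^l\le(Cr\eps)^r .
\]
If instead $(r+K)\eps>c/2$, then $r\eps$ is bounded below. The same bound then follows directly from \eqref{eq:gevrey} and the boundedness of $\chi_{j,N}$.

Finally, \eqref{eq:gevrey} and Cauchy's estimate in $t$ show that the error of Lemma~\ref{lem:bern} for the term $\eps^l\Theta_l$ is at most $C(l\eps/c)^l(C(r-l)\eps)^{r-l}\le(Cr\eps)^r$. Summing over $l<r$ proves \eqref{eq:pit} with $C_r=(Cr)^r$.

\emph{Step 4: proof of (iii).} By \eqref{eq:transversal} and Lemma~\ref{lem:law}, on each arc $G$ agrees with the smooth branch given by \eqref{eq:branch} whenever $|z-z^*(t)|\le c\dist(t,\cT)$, for a suitably small $c$. Expand \eqref{eq:formal} to first order on each arc and at the end points. By Step 1, the resulting linear problem has a solution $(\zeta_1,\eta_1)$, where $\zeta_1$ is Lipschitz and smooth on each closed arc.

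Let $\tilde Z$ be the samples of $(z^*+\eps\zeta_1,\nu^*+\eps\eta_1)$. Its boundary residual is $O(\eps^2)$, as are the rows with $\dist(t_j,\cT)\ge C\eps$. The number of remaining rows is bounded, and each is $O(\eps)$, because $\dot z^*$, $\zeta_1$ and $G$ are Lipschitz. Hence $\|R(\tilde Z)\|=O(\eps^2)$.

By the slope estimate of Theorem~\ref{thm:cons}, the costate part $p$ of $\tilde Z-Z_N$ satisfies $d_mp=O(\eps^2)$. Now \eqref{eq:stab} gives $\|Z_N-\tilde Z\|=O(\eps^2)$. The first order terms cancel in $\bar z_j$ and in $2\nu_{2N}-\nu_N$, and $(U,M)$ is Lipschitz. This completes the proof.
\end{proof}

\begin{rem}
For $r\ge2$ the weights in \eqref{eq:map} have both signs. The extrapolated state and input therefore need not satisfy convex path constraints exactly, although each $\chi_{iN}$ does when $h$ is convex and independent of $t$.
\end{rem}

\section{Examples}\label{sec:examples}

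\subsection{Example 1: the two test problems of \cite{source}}

The first problem minimizes $\frac12\int_0^5(y+u^2)dt$ subject to $\dot y=2y+2u\sqrt y$, $y(0)=2$ and $y(5)=1$. Its optimal state is positive, so the data are analytic near the extremal. In the variable $\sqrt y$ the problem is linear quadratic and strictly convex, which gives Assumption~\ref{asm:regular}(a) and (c). Since $B\ne0$, Assumption~\ref{asm:regular}(b) holds, and so does Assumption~\ref{asm:rank} with $q=0$. After rescaling time, Theorem~\ref{thm:cons} proves the bound $O(N^{-1})$ observed in \cite{source}, and Theorem~\ref{thm:cmt}(ii) gives exponential accuracy.

The second problem minimizes $\frac12\int_0^1(x^2+u^2)dt$ subject to
\begin{equation}\label{eq:ex}
\dot x=u,\qquad x(0)=1,\qquad h=-u-x/2\le0 .
\end{equation}
Assumption~\ref{asm:regular} is immediate. The constraint is active on $[0,\bar t\,]$, where $\bar t=1-\operatorname{artanh}(1/2)\approx0.45$. Since $\bar t<1/2$, Assumptions~\ref{asm:strict} and \ref{asm:rank} hold. At $\bar t$, the left derivative of $\mu^*$ and the right derivative of $h^*$ both equal $-\frac34x^*(\bar t)\neq0$, which gives \eqref{eq:transversal}. Theorem~\ref{thm:cons} proves the bounds of orders $N^{-1}$ and $N^{-1/2}$ observed in \cite{source}, and Theorem~\ref{thm:cmt}(iii) gives order two at the nodes.

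\subsection{Example 2: multipliers that do not converge}

Minimize $x(1)+\frac12\int_0^1u^2dt$ subject to \eqref{eq:ex}. The extremal is
\[
x^*=e^{-t/2},\qquad u^*=-\tfrac12x^*,\qquad\mu^*=\big(e^{-1/2}-\tfrac14e^{-1}\big)e^{t/2}-\tfrac14e^{-t/2}>\tfrac14,\qquad\lambda^*=\mu^*-u^* .
\]
Assumptions~\ref{asm:smooth}--\ref{asm:strict} hold, but $\hat B=0$. Problem $P_N^0$ has a nonempty polyhedral feasible set, on which $J_N=1+w\sum(u_j+u_j^2/2)$. So it has a KKT point.

If all the inequalities were active, we would have $Dx=-x/2$. Since $D$ is nilpotent, this would give $x=0$, contrary to $x_0=1$. Thus some $\mu_j$ vanishes, and
\[
\max_j|\mu_j-\mu^*(t_j)|>\tfrac14
\]
for every $N$ and every KKT point. Theorem~\ref{thm:cons} is therefore false without the rank condition, even for feasible convex programs.

\subsection{Example 3: a controllable system with no feasible transcription}

Minimize $\frac12\int_0^1u^2dt$ subject to
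\[
\dot x_1=x_2+tu+e^t,\qquad\dot x_2=-u,\qquad x(0)=0 .
\]
Assumptions~\ref{asm:smooth}--\ref{asm:strict} hold at the solution $u^*=0$. The vectors $B=(t,-1)^\top$ and $\dot B-AB=(2,0)^\top$ are independent, so the system is controllable on every interval \cite{sm}. However, $\Gamma_1=\dot B+AB=0$.

Let $\psi_j=(1,t_j)^\top$, so that $(D\psi)_j=(0,1)^\top$. By \eqref{eq:sbp} and \eqref{eq:mirror}, $\sum_j\beta_j\psi_j^\top(Dx)_j=\sum_j\beta_jx_{2,j}$. Substituting the discrete dynamics gives $\sum_j\beta_je^{t_j}=0$. This sum is a nonzero multiple of $(1-e^{1/N})^N$. Hence Problem $P_N^0$ is infeasible for every $N$, although Theorem~\ref{thm:feas} provides tolerances of every order.

\subsection{Example 4: time-invariant linear systems}

Let $f=Ax+Bu$ with constant matrices, let $x(0)$ be prescribed, and let there be no inequality constraints. If Assumption~\ref{asm:rank} fails, the Kalman decomposition has an uncontrollable part of dimension $d\ge1$. Problem $P_N^0$ imposes $d(N+2)$ linear equations on the $d(N+1)$ coefficients of this part. Their gradients are dependent, so multipliers, when they exist, are never unique. Within this class, and under Assumptions~\ref{asm:smooth} and \ref{asm:regular}, the rank condition is thus necessary and sufficient for the conclusion of Theorem~\ref{thm:cons}.

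\section{Conclusions}\label{sec:conclusions}

Near a regular extremal of a smooth problem, strict complementarity and a rank condition at the midpoint make relaxation of the Bernstein transcription unnecessary for large $N$. The NLP then has a unique nearby minimizer with unique multipliers, and its primal and scaled dual control points converge at first order. Extrapolation raises the order to two at the nodes when there are finitely many transversal junctions. Under strict complementarity at all times it gives any order, and exponential accuracy for analytic data. Without the rank condition, feasibility or convergence of the multipliers can fail. Pure state constraints and a junction located exactly at the midpoint are not covered by this analysis.

\end{document}
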